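# Size-independent $\ell_p$ bounds on the minimizers of regularized least-squares, and roots of unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signals restored by least-squares with a penalty $\sum_i\varphi(|G_ix|)$, where $G$ is a convolution filter, $\varphi$ is any nondecreasing function, and the data are observed through an invertible blur. Nikolova bounded the restored data in $\ell_2$, and bounded a spectral radius attached to the restored differences. We determine exactly when these become $\ell_p$ bounds valid for all potentials, local minimizers and signal lengths. The answer depends only on the factor $h$ of the filter that carries its zeros on the unit circle. For $p\ne2$, the restored data are bounded if and only if $h$ divides some $1-z^s$ or equals $(1\pm z^s)^k$. The restored differences are bounded by those of the least-squares solution if and only if either $h=1$, or $p=1$ and $h$ divides some $1-z^s$.

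## 1. Introduction

Let signals $x\in\mathbb R^n$ be indexed modulo $n$, and let $(Sx)_t=x_{t-1}$. We consider the local minimizers $\hat x$ of

$$\mathcal F_y(x)=\|Ax-y\|_2^2+\beta\sum_{i=1}^n\varphi(|G_ix|),\qquad G_ix=\sum_l g_lx_{i+l}.\tag{1}$$

Here $\beta>0$ and $\varphi:\mathbb R_+\to\mathbb R$ is nondecreasing. The filter $g(z)=\sum g_lz^l$ is a nonzero real polynomial, so $G=g(S)^T$. The blur is $A=\alpha(S)$, where $\alpha$ is a real Laurent polynomial with no zero on the unit circle. The least-squares solution is $\hat z=A^{-1}y$.

Under mild smoothness conditions on $\varphi$, Nikolova [8] proved that $\|A\hat x\|_2\le\|y\|_2$. She also showed that $G\hat x$ is obtained from the differences of a (possibly constrained) least-squares solution through a matrix of spectral radius at most one. The first result limits the amplitude of $A\hat x$ only by $\sqrt n\,\|y\|_\infty$. The second gives no bound in a prescribed norm, since the matrix depends on $\hat x$ and need not be normal.

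We therefore let $\Lambda_p(n)$ and $\Gamma_p(n)$ be the best constants in

$$\|A\hat x\|_p\le\Lambda_p(n)\|y\|_p,\qquad \|G\hat x\|_p\le\Gamma_p(n)\|G\hat z\|_p\tag{2}$$

over all $\varphi$, $\beta$, $y$ and all local minimizers. *For which filters do they stay bounded as $n\to\infty$?*

Let $\zeta$ run over the zeros of $g$ on the unit circle, with multiplicities $k_\zeta$, and put

$$h(z)=\prod_\zeta(1-\zeta z)^{k_\zeta},\qquad g=h\tilde g,\qquad d=\deg h,\qquad k=\max_\zeta k_\zeta .$$

The answer involves two conditions.

**H1.** $h$ divides $1-z^s$ for some $s\ge1$. (This includes $h=1$.)

**H2.** $h=(1-\varepsilon z^s)^k$ for some $s\ge1$ and $\varepsilon=\pm1$.

| Filter $g$ | $\Lambda_p$ bounded ($p\neq2$) | $\Gamma_1$ bounded |
|---|---|---|
| $1-z$, or $1+z+\dots+z^{11}$ | yes | yes |
| $(1-z)^k$ or $(1-z^{12})^k$, $k\ge2$ | yes | no |
| $(1+z+\dots+z^{11})^2$ | no | no |
| $(1-z)(1-z^{12})$ | no | no |
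| $(1-z)^3(1+z)$, the centered third difference | no | no |
| $1-2\cos(\pi\omega)z+z^2$, $0<\omega<1$ | iff $\omega\in\mathbb Q$ | iff $\omega\in\mathbb Q$ |

TABLE 1. Instances of Theorems 3.1 and 4.1.

The closest earlier work concerns splines. For $A=I$ and $g=(1-z)^k$, the number $\Lambda_\infty(n)$ is the largest norm of an orthogonal projection onto discrete splines, the spaces underlying trend filtering [11]. Its boundedness is the discrete analogue of de Boor's conjecture, proved by Shadrin [10] (see also [4]). Keryan and Passenbrunner [6, 7] extended Shadrin's theorem to Chebyshevian and perturbed splines on a fixed interval. Continuous precursors of our total variation bound, Theorem 4.1(iii), are in [2, 12].

The proofs in [4, 6, 10] use total positivity, which is not available for general blurs or for filters with several frequencies. We use an energy estimate and Widman's hole-filling device [13]. They are combined with an induction on rank, suggested by the treatment of products of projections in [5].

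**Outline.** Section 2 reduces the problem to projections. Section 3 treats the restored data and Section 4 the restored differences. Section 5 concludes. Three lemmas are proved in the Appendix.

## 2. Preliminaries

Throughout, $c$ and $C$ denote positive constants depending only on $g$ and $\alpha$.

### 2.1. Reduction to projections

For a set $J$ of indices, let $\mathcal K_J=\{x:G_ix=0\ \forall i\in J\}$, and let $P_J$ be the orthogonal projection onto $A\mathcal K_J$. The next statement combines the weighted least-squares representation of [8] with the convexity property of [1]. For (ii), compare [9].

**Proposition 1.**

*(i) Every local minimizer satisfies $A\hat x=Py$ for some convex combination $P$ of the $P_J$.*

*(ii) If $\varphi=1_{(0,\infty)}$, then every $A^{-1}P_Jy$ is a local minimizer.*

*Consequently $\Lambda_p(n)=\max_J\|P_J\|_p=\Lambda_{p'}(n)$, where $1/p+1/p'=1$.*

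*Proof.* Put $q_i=A^{-T}G_i^T$. For $\theta\in[0,\infty]^n$, let $U_\theta y$ minimize $\|u-y\|_2^2+\sum\theta_i\langle q_i,u\rangle^2$, an infinite weight being a constraint. If $U$ is the operator obtained by setting one weight $\theta_i$ to zero, then

$$U_\theta=U-\frac{\theta_i}{1+\theta_i\langle q_i,Uq_i\rangle}(Uq_i)(Uq_i)^T .$$

Thus $U_\theta$ lies on the segment between its values at $\theta_i=0$ and $\theta_i=\infty$. Treating each $i$ in turn shows that it is a convex combination of the $P_J$.

Since $\varphi$ is nondecreasing, $\hat x$ minimizes $\|Ax-y\|_2^2$ locally, hence globally, on the polyhedron $\{x:|G_ix|\le|G_i\hat x|\ \forall i\}$. So $u=A\hat x$ satisfies

$$y-u=\sum_i\lambda_iq_i,\qquad\lambda_i\langle q_i,u\rangle\ge0.\tag{3}$$

Hence $u=U_\theta y$ with $\theta_i=\lambda_i/\langle q_i,u\rangle$, read as $\infty$ if the denominator vanishes. This proves (i).

For (ii), a small perturbation of $A^{-1}P_Jy$ cannot decrease the penalty, and increases it by at least $\beta$ if it leaves $\mathcal K_J$. Within $\mathcal K_J$ the data term is already minimal. □

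### 2.2. Signals on the whole line

We now also consider sequences on $\mathbb Z$. Intervals are intervals of integers, and we write $h$ for $h(S)$. Note that $h^T=\pm S^{-d}h$. Put

$$B=A^{-T}\tilde g(S),\qquad W=B^TB=w(S),$$

so that $q_i=Bh\delta_i$ and $w>0$ on the unit circle. The convolutions $A$, $\tilde g(S)$, $B$, $W$ and their inverses have exponentially decaying coefficients. They are bounded on every $\ell_p$, both on $\mathbb Z$ and, uniformly in $n$, on $\mathbb R^n$.

The kernel $\mathcal N$ of $h$ has dimension $d$ and consists of the combinations of the sequences $t^l\zeta^t$, $l<k_\zeta$. For a finite or cofinite set $K\subset\mathbb Z$ of *knots*, define

$$\mathcal N_K=\{\rho\in\mathcal N:\rho|_K=0\},\qquad \operatorname{rk}K=d-\dim\mathcal N_K,\qquad H_K=\{h\lambda:\lambda|_K=0\}\cap\ell_2 .$$

If $K$ is cofinite, $H_K$ is finite-dimensional. If $K$ is finite, membership of an $\ell_2$ sequence in $H_K$ depends on finitely many entries. Then $H_K$ is closed and the elements of $H_K^\perp$ have finite support. Define the symmetric operator $T_K$ by

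$$T_Kf\in H_K,\qquad\langle WT_Kf,\xi\rangle=\langle f,\xi\rangle\quad\forall\xi\in H_K .$$

Clearly $\|T_K\|_2\le C$.

**Lemma 2.1.** *Let $F$ be a Laurent polynomial in $S$. Suppose that $\|FT_Kf\|_1\le C\|Ff\|_1$ for all cofinite $K$ and all $f\in\ell_1(\mathbb Z)$. Then $\|FP_Jy\|_1\le C'\|Fy\|_1$ for all $n$, $J$ and $y\in\mathbb R^n$.*

*Proof.* On $\mathbb Z$, the orthogonal projection onto $\operatorname{span}\{q_i:i\notin K\}$ is $BT_KB^T$. By the convexity argument above, $\|FU_\theta f\|_1\le C'\|Ff\|_1$ for every finitely supported $\theta$.

Now take finite weights $\theta\in\mathbb R_+^n$ and $u=U_\theta y\in\mathbb R^n$. Let $\theta^N,u^N,y^N$ consist of $N$ periods of these vectors, extended by zero. Then $u^N=U_{\theta^N}f$ with $f=(I+\sum\theta_i^Nq_iq_i^T)u^N$, and $\|f-y^N\|_1$ stays bounded as $N\to\infty$. Dividing the inequality by $N$ gives $\|Fu\|_1\le C'\|Fy\|_1$ in the limit. Finally, $U_{\tau1_J}\to P_J$ as $\tau\to\infty$. □

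We need some discrete calculus. For a sequence $\mu$ and $L\ge1$, put $v=h\mu$ and

$$\mu^{\zeta,j}=\frac{h(S)}{(1-\zeta S)^j}\,\mu,\qquad[\mu]_L(t)=\sum_\zeta\sum_{j=1}^{k_\zeta}L^{1-j}|\mu_t^{\zeta,j}| .$$

The polynomials $h/(1-\zeta z)^j$, $1\le j\le k_\zeta$, form a basis of those of degree less than $d$. So $[\mu]_L(t)$ is a norm of $(\mu_{t-d+1},\dots,\mu_t)$. We have $\mu^{\zeta,0}=v$ and $\mu_t^{\zeta,j}-\zeta\mu_{t-1}^{\zeta,j}=\mu_t^{\zeta,j-1}$. Hence, on any interval $X$ with at most $10L$ points,

$$\max_X[\mu]_L\le C\big(\min_X[\mu]_L+\|v\|_{\ell_1(X)}\big).\tag{4}$$

Let $\nabla=I-S$ and $h_{[j]}=z^jh^{(j)}/j!$. Newton's formula gives $h(\psi\mu)=\sum_{j=0}^d\big((-\nabla)^j\psi\big)\,h_{[j]}(S)\mu$. By partial fractions of $h_{[j]}/h$, the sequence $h_{[j]}(S)\mu$ is a fixed combination of $v$ and the $\mu^{\zeta,i}$ with $i\le j$. This yields

$$h(t\mu)=(t-d)v+\sum_\zeta k_\zeta\mu^{\zeta,1},\tag{5}$$

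and, wherever $|\nabla^j\psi|\le CL^{-j}$ for $1\le j\le d$,

$$|h(\psi\mu)-\psi v|\le CL^{-1}\big(|v|+[\mu]_L\big).\tag{6}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,4/3]$ and to $1$ on $[5/3,\infty)$, and put $\eta_L(t)=1-\chi(|t|/L)$. For $L\ge3d$, the sequence $h(\eta_L\mu)-\eta_Lv$ is supported in $L<|t|\le2L$. By (4) and (6), with $X=[-2L,2L]$,

$$\|h(\eta_L\mu)-\eta_Lv\|_p\le CL^{1/p-1}\big(\min_X[\mu]_L+\|v\|_{\ell_1(X)}\big).\tag{7}$$

## 3. The restored data in $\ell_p$

**Theorem 3.1.**

*(i) If H1 or H2 holds, then $\Lambda_p(n)\le C$ for all $n$ and all $1\le p\le\infty$.*

*(ii) Otherwise $\Lambda_p(n)\to\infty$ for every $p\ne2$, and for infinitely many $n$*

$$\Lambda_p(n)\ge c\,n^{|1-2/p|/(2k+1)} .$$

**Remark 1.** Proposition 1(i) allows $\varphi$ to depend on $i$. So statement (i) covers arbitrary nonnegative weights in the penalty. It also covers denoising with free ends, where the rows that wrap around get weight zero.

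**Remark 2.** For convex $\varphi$, monotonicity of the subdifferential gives (3) for the differences of two data and of their solutions. So $y\mapsto A\hat x$ is $\Lambda_p(n)$-Lipschitz in $\ell_p$. This constant is exact for $\varphi(t)=t$. Indeed, take $x_0$ generic in $\mathcal K_J$ and $y_0=Ax_0+\frac\beta2\sum\operatorname{sign}(G_ix_0)q_i$. For small $y'$, the optimality conditions show that $y_0+y'$ is mapped to $Ax_0+P_Jy'$. Thus the instability in (ii) also affects a convex problem.

### 3.1. Stable filters

Assume H1 or H2. This hypothesis enters only through the following Poincaré inequality, whose constant does not depend on the knots.

**Lemma 3.2.** *Let $X$ be an interval with at most $10L$ points, and let $\lambda$ vanish on $K\subset X$. There is $\rho\in\mathcal N_K$ with $[\lambda-\rho]_L\le C\|h\lambda\|_{\ell_1(X)}$ on $X$.*

Fix $\vartheta\in(0,1)$ such that the coefficients of $w$ satisfy $|w_l|\le C\vartheta^{2|l|}$. For bounded $v$, put

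$$v_t^*=\sup_l\vartheta^{|l|}|v_{t-l}|,\qquad E(a,b)=\sum_{a<t\le b}t\,(v_t^*)^2 .$$

Then $|Wv|\le Cv^*$, $\ v^*_{t\pm1}\ge\vartheta v_t^*$ and $\|v^*\|_2\le C\|v\|_2$.

**Lemma 3.3.** *There is an integer $a_0\ge6d+2$ with the following property. Let $a\ge a_0$ and $b\ge2a$ be integers. If $v=h\mu$ is bounded and $\mu_t(h^TWv)_t=0$ on $(a,2b]$, then*

$$E(2a,b)\le C\big([\mu]_a(2a)^2+E(a,2a)+E(b,2b)\big).$$

Both lemmas are proved in the Appendix.

Call a bounded sequence $v$ *$K$-harmonic on $X$* if $v=h\lambda$ with $\lambda=0$ on $K\cap X$, and $h^TWv=0$ on $X\setminus K$. For arbitrary sequences, the next inequality would lose a factor $\sqrt{\log N}$.

**Lemma 3.4.** *If $v$ is $K$-harmonic on $X=(\tau,\tau+N]$, then*

$$\sum_Xv_t^*\le C\Big(\sum_X(t-\tau)(v_t^*)^2\Big)^{1/2}.$$

*Proof.* We may take $\tau=0$, $K\subset X$ and $N>a_0$. Let $r=\operatorname{rk}K\le d$, and assume the result for smaller ranks. (For $r=0$ this assumes nothing.)

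Starting from $a_0$, let $a_{j+1}\le N$ be the least even integer such that $a_{j+1}\ge2a_j$ and the knots in $X_j=(a_j,a_{j+1}]$ have rank $r$. Continue as long as possible. This gives blocks $X_0,\dots,X_{m-1}$ and a remainder $(a_m,N]$.

After removing at most two final points, each of these intervals either lies in some $(a,2a]$ or has knots of rank less than $r$. So Cauchy–Schwarz or the induction hypothesis gives

$$\sum_{X_j}v_t^*\le C\sqrt{e_j},\qquad e_j=E(a_j,a_{j+1}),\tag{8}$$

and likewise for the remainder and for $(0,a_0]$.

Let $i<l<m$ and $a=a_{i+1}/2$. Equality of ranks means that $\mathcal N_{K\cap X_i}=\mathcal N_K$. By Lemma 3.2 on $X_i$ and (8), we can therefore write $v=h\mu$, where $\mu$ vanishes on all of $K$ and $[\mu]_a(2a)\le C\sqrt{e_i}$. Lemma 3.3 with $b=a_l$ gives

$$\sum_{i<j<l}e_j\le C(e_i+e_l).$$

The sums $s_i=\sum_{j=i}^{m-1-i}e_j$ thus satisfy $s_{i+1}\le C(s_i-s_{i+1})$, so they decrease geometrically. It follows that $\sum_j\sqrt{e_j}\le C\sqrt{s_0}$, and (8) finishes the proof. □

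**Proposition 2.** *For every finite or cofinite $K$, we have $\|T_K\|_1=\|T_K\|_\infty\le C$.*

*Proof.* By translation and symmetry, it suffices to bound $\|v\|_1$ for $v=T_K\delta_0$. This sequence is $K$-harmonic on $(0,\infty)$. Put $K_R=K\cap(-R,R)$. For cofinite $K$, the spaces $H_{K_R}$ decrease to $H_K$, so $T_{K_R}\delta_0\to v$ in $\ell_2$. By Fatou's lemma we may assume that $K$ is finite. Then $Wv-\delta_0$ has finite support, so $v$ decays exponentially.

We show by induction on $r=\operatorname{rk}K$ that

$$\|v\|_1+\sum_t|t|(v_t^*)^2\le C.\tag{9}$$

Reflecting $v$ replaces $K$ by $-K-d$, which has the same rank. In view of Lemma 3.4, it is enough to bound $E(0,\infty)$.

Let $R\ge a_0$ be the least integer with $\operatorname{rk}K_{R+1}=r$, and let $X=[-2R,2R]$. We claim that

$$\|v\|_{\ell_1(X)}+E(0,2R)\le C.\tag{10}$$

If $R=a_0$, this follows from $\|v\|_2\le C$. Otherwise $\operatorname{rk}K_R<r$, so $v'=T_{K_R}\delta_0$ satisfies (9). By Lemma 3.2, $v'=h\lambda'$ with $\lambda'|_{K_R}=0$ and $[\lambda']_{R/2}\le C$ on $X$. The sequence $\eta_{R/2}\lambda'$ vanishes on $K$, so $\xi=h(\eta_{R/2}\lambda')$ belongs to $H_K$. By (7) and (9),

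$$\|\xi-v'\|_2\le\|(1-\eta_{R/2})v'\|_2+CR^{-1/2}\le CR^{-1/2}.$$

Since $H_K\subset H_{K_R}$, the sequence $v$ is the $W$-orthogonal projection of $v'$ onto $H_K$. Hence $\|v-v'\|_2\le CR^{-1/2}$, and (10) follows from (9) for $v'$.

The knots in $X$ have rank $r$. By Lemma 3.2 and (10), $v=h\mu$ with $\mu|_K=0$ and $[\mu]_R(2R)\le C$. Lemma 3.3 with $a=R$ and $b\to\infty$ gives $E(2R,\infty)\le C$. □

*Proof of Theorem 3.1(i).* Proposition 2 and Lemma 2.1 with $F=I$ bound $\|P_J\|_1=\|P_J\|_\infty$. The other exponents follow by interpolation. □

### 3.2. Unstable filters

In this subsection sequences may be complex. For $\rho=\sum\kappa_{\zeta,l}t^l\zeta^t\in\mathcal N$, put

$$\nu_L(\rho)=\sum_{\zeta,l}|\kappa_{\zeta,l}|\,L^{l-k_\zeta+1/2}.$$

The number $\rho_0^{\zeta,j}$ is a combination of the $\kappa_{\zeta,l}$ with $l\ge k_\zeta-j$, in which $l=k_\zeta-j$ does occur. This triangular relation and (4) give

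$$c\,\nu_L(\rho)\le L^{-1/2}[\rho]_L(t)\le C\nu_L(\rho),\qquad|t|\le2L.\tag{11}$$

Let $\bar\nu_L(\rho)=\min\{\nu_L(\rho-\rho'):\rho'\in\mathcal N_K\}$. The next lemma, proved in the Appendix, provides knots that impose almost dependent constraints.

**Lemma 3.5.** *Suppose that H1 and H2 both fail. For arbitrarily large $m$ there are $K\subset(-m,m]$, $\rho\in\mathcal N$ and a sequence $\lambda$ such that $\lambda|_K=0$, $\lambda=\rho$ on $(-\infty,-m]$, and*

$$\|h\lambda\|_2\le Cm^{-k-1/2},\qquad\bar\nu_m(\rho)\ge cm^{-k+1/2}.$$

*Proof of Theorem 3.1(ii).* We may assume $p<2$. Put $\gamma=1/p-1/2$. Take $m$ and $K$ from the lemma, and let $X=(-m,m]$.

For any sequence $\lambda$, let $\rho_\lambda\in\mathcal N$ agree with $\lambda$ on $(-m-d,-m]$. Then

$$D(\rho)=\min\{\|h\lambda\|_{\ell_2(X)}:\lambda|_K=0,\ \rho_\lambda=\rho\}$$

is a norm on $\mathcal N/\mathcal N_K$. The maximum of $\bar\nu_L/D$ is continuous in $L$ and tends to $0$ as $L\to\infty$. By the lemma, it is at least $cm(m/L)^{k-1/2}$ for $L\ge m$. It therefore equals $1$ at some $L=R\ge m$, and

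$$R/m\ge cR^{2/(2k+1)}.\tag{12}$$

Choose $\rho^\circ$ with $D(\rho^\circ)=\bar\nu_R(\rho^\circ)=\nu_R(\rho^\circ)=1$. Choose a linear form $\ell$ on $\mathcal N$ with $\ell(\rho^\circ)=1$ and $|\ell|\le\bar\nu_R\le\min(D,\nu_R)$.

Let $J=[-2R,2R]\setminus K$. For $\lambda$ supported in $J$, Hölder's inequality, (4) and (11) give two bounds:

$$\begin{aligned}|\ell(\rho_\lambda)|&\le\|h\lambda\|_{\ell_2(X)}\le Cm^\gamma\|h\lambda\|_{p'},\\ |\ell(\rho_\lambda)|&\le CR^{-1/2}\|h\lambda\|_1\le CR^{-\gamma}\|h\lambda\|_p.\end{aligned}\tag{13}$$

Let $\lambda^\circ$ attain $D(\rho^\circ)$, continued so that $h\lambda^\circ=0$ outside $X$. Then $\lambda=\eta_R\lambda^\circ$ is supported in $J$, and by (7) and (11)

$$\ell(\rho_\lambda)=1,\qquad\|h\lambda\|_2\le C.\tag{14}$$

For $n\ge5R$, regard $J$ as a set of indices modulo $n$. The range of $I-P_J$ consists of the vectors $Bh\lambda$ with $\lambda$ supported in $J$, and their norms are comparable to those of $h\lambda$. Let $f$ in this range represent the form $Bh\lambda\mapsto\ell(\rho_\lambda)$.

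By (14), $\|f\|_2\ge c$. By the first line of (13) and the Hahn–Banach theorem, $f=(I-P_J)f_1$ with $\|f_1\|_p\le Cm^\gamma$. The second line of (13) now gives

$$c\le\|f\|_2^2\le CR^{-\gamma}\|f\|_p\le C(m/R)^\gamma\big(1+\Lambda_p(n)\big).$$

Since $\Lambda_p(n)\ge1$, (12) yields $\Lambda_p(n)\ge cR^{2\gamma/(2k+1)}$ for all $n\ge5R$. As $R$ can be arbitrarily large, both assertions follow. □

## 4. Norm bounds on the restored differences

**Theorem 4.1.**

*(i) $\Gamma_p(n)$ is bounded if $h=1$, and also if $p=1$ and H1 holds.*

*(ii) In all other cases $\Gamma_p(n)\to\infty$.*

*(iii) If $h=(1-z)^k$, every local minimizer satisfies $\|\nabla\hat x\|_1\le C\|\nabla\hat z\|_1$.*

Thus a penalty on differences of order $k\ge2$ can increase those differences by an unbounded factor, while it increases the total variation only by a bounded one.

### 4.1. Stable filters

**Lemma 4.2.** *Let $h=h_1^k\neq1$, where either $k=1$ and H1 holds, or $h_1=1-z$. If $v$ is $K$-harmonic on a finite interval $X$, then*

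$$\|h_1^TWv\|_{\ell_1(X)}\le C\max_Xv^*.\tag{15}$$

*Proof.* Take $K\subset X$ and use induction on $r=\operatorname{rk}K$. If $r=0$, then $K$ is empty. The left side of (15) then vanishes if $k=1$, and otherwise is the variation of a polynomial of degree less than $k$. So (15) holds.

Let $r\ge1$. Cut $X$ from the left into blocks $X_1,\dots,X_N$ and a remainder, each block being the shortest interval with at least $3d$ points whose knots have rank $r$. By induction, (15) holds on each block and on the remainder, for every sequence that is $K$-harmonic on $X$. We may assume $N\ge2$.

*Step 1: removing the part that does not decay.* For $\rho\in\mathcal N_K$, put $\Omega(v,\rho)=\langle Wv,h(\psi\rho)\rangle$, where $\psi=0$ to the left of $X$ and $\psi=1$ to the right. By harmonicity, this does not depend on $\psi$. We reduce to the case $\Omega(v,\cdot)=0$.

If $h_1=1-z$, the rank of a set is the minimum of $k$ and its cardinality. So $N\ge2$ forces $\mathcal N_K=0$, and there is nothing to do.

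If $k=1$, choosing a step function for $\psi$ gives $|\Omega(v,\rho)|\le C\|\rho\|_\infty\max_Xv^*$. For $\sigma\in\mathcal N_K$, formula (5) gives $h(t\sigma)=\sum_\zeta\sigma_0^{\zeta,1}\zeta^t$. This sequence is $K$-harmonic and is annihilated by $h^TW$. A telescoping sum gives $\sum_t\bar\zeta^{\,t}h(\psi\rho)_t=\rho_0^{\zeta,1}$. Hence

$$\Omega(h(t\sigma),\rho)=\sum_\zeta w(\zeta)\,\sigma_0^{\zeta,1}\,\overline{\rho_0^{\zeta,1}},$$

which is the restriction of a fixed scalar product on $\mathcal N$. Subtracting a suitable $h(t\sigma)$ from $v$ therefore makes $\Omega(v,\cdot)$ vanish. It preserves the left side of (15) and multiplies the right side by at most $C$.

We now have

$$\langle Wv,h\mu\rangle=0\tag{16}$$

whenever $\mu$ vanishes on $K$ and to the left of $X$, and agrees with an element of $\mathcal N_K$ to the right of $X$.

*Step 2: decay across the blocks.* As in Demko's theorem [3], we deduce decay from a norm bound. Let $\xi=h\mu$ with $\mu|_K=0$. On $X_j=(\tau_j,\tau_j+L_j]$, take $\rho_j\in\mathcal N_{K\cap X_j}=\mathcal N_K$ from Lemma 3.2, and put

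$$\xi^j=h\big(\psi_j(\mu-\rho_j)\big),\qquad\psi_j(t)=\chi\big(1+(t-\tau_j)/L_j\big).$$

Then $\xi^j=0$ to the left of $X_j$ and $\xi^j=\xi$ to the right. By (6), $\|\xi^j\|_{\ell_p(X_j)}\le C\|\xi\|_{\ell_p(X_j)}$ for $p=1,\infty$.

For an integer $M$ and $2M<i\le N-2M$, put $Y_l=X_{i-l}\cup\dots\cup X_{i+l}$ and

$$\tilde\xi=\frac1M\sum_{l=M+1}^{2M}(\xi^{i-l}-\xi^{i+l}),\qquad\Psi=\frac1M\sum_{l=M+1}^{2M}1_{Y_l}.$$

The sequence $\tilde\xi$ lies in $H_K$, is supported in $Y_{2M}$, and equals $\xi$ on $Y_M$. By (16), $\langle Wv,\tilde\xi\rangle=0$. Since the errors lie on distinct blocks,

$$\|\tilde\xi-\Psi\xi\|_p\le CM^{-1}\|\xi\|_{\ell_p(Y_{2M})},\qquad p=1,\infty .$$

Define $\tilde v$ in the same way, and let $m=\max_{Y_{2M}}v^*$. As $|\nabla\Psi|\le1/M$, we have $\|W(\Psi v)-\Psi Wv\|_\infty\le Cm/M$. For $\xi=T_K\delta_t$, Proposition 2 then gives

$$|\tilde v_t|=|\langle W\tilde v,\xi\rangle-\langle Wv,\tilde\xi\rangle|\le CM^{-1}m\|\xi\|_1\le Cm/M .$$

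Thus $\max_{X_i}v^*\le(C/M+\vartheta^M)m\le m/2$, once $M$ is a large enough constant.

Iterating, the numbers $\max_{X_i}v^*$ decay geometrically away from both ends of $X$. Their sum is at most $C\max_Xv^*$. Summing (15) over the blocks and the remainder completes the induction. □

*Proof of Theorem 4.1(i) and (iii).* If $h=1$, then $G$ and $G^{-1}$ are uniformly bounded and Theorem 3.1 applies.

Otherwise let $h_1$ be as in Lemma 4.2. Its zeros are simple and unimodular, so there is a bounded $e$ with $h_1^Te=\delta_0$. Let $K$ be cofinite. By Proposition 2, $v=T_Ke$ satisfies $\|v\|_\infty\le C$, and it is $K$-harmonic outside $[-d,0]$. Lemma 4.2 gives $\|h_1^TWv\|_1\le C$, hence $\|h_1^Tv\|_1\le C$. The same holds for all translates of $e$.

Every $f\in\ell_1$ equals $e*(h_1^Tf)$, so $\|h_1^TT_Kf\|_1\le C\|h_1^Tf\|_1$. Lemma 2.1 and Proposition 1 yield $\|h_1^TA\hat x\|_1\le C\|h_1^TA\hat z\|_1$. Both statements follow, because $A$ and $\tilde g(S)^T$ commute with $h_1^T$ and are uniformly bounded together with their inverses. □

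### 4.2. Unstable filters

*Proof of Theorem 4.1(ii).* Fix a finite $K$ with $\mathcal N_K=0$, and a nonzero real $\rho\in\mathcal N$. We first show that

$$\liminf_{n\to\infty}\Gamma_p(n)\ge c\,\|\rho\|_{\ell_{p'}(\mathbb Z)}\big/\|\rho\|_{\ell_{p'}(K)} .\tag{17}$$

Let $f$ have finite support, and let $e$ solve $he=f$ and vanish far to the left. Put $L=n/5$. Since $G$ and $h$ have the same range in $\mathbb R^n$, we can choose $y$ with $G\hat z=h(\eta_Le)$. For large $n$, this vector equals $f$ on $[-L,L]$, and (7) gives $\|G\hat z\|_p\le C\|f\|_p$.

Take $J=[-L,L]\setminus K$ and the local minimizer $\hat x=A^{-1}P_Jy$ of Proposition 1(ii). Then $y-A\hat x=Bh\lambda$ with $\lambda$ supported in $J$, so

$$G\hat z-G\hat x=h^TWh\lambda .\tag{18}$$

Pairing (18) with $\lambda$ gives $c\|h\lambda\|_2^2\le\langle f,\lambda\rangle$. Because $\mathcal N_K=0$, the right side is a fixed linear function of finitely many entries of $h\lambda$. So $\|h\lambda\|_2$ stays bounded as $n\to\infty$.

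Next pair (18) with $\eta_{L/2}\rho$. By (7), $\|h(\eta_{L/2}\rho)\|_2\to0$. Therefore

$$\langle f,\rho\rangle=\sum_{t\in K}\rho_t(G\hat x)_t+o(1)\le C\,\Gamma_p(n)\|f\|_p\|\rho\|_{\ell_{p'}(K)}+o(1).$$

Taking the supremum over $f$ proves (17).

No nonzero element of $\mathcal N$ tends to zero, so the right side of (17) is infinite if $p>1$. It is also infinite for a suitable $\rho$ if $k\ge2$, since $\mathcal N$ then contains unbounded sequences.

It remains to treat $p=k=1$ when some $\zeta$ is not a root of unity. Case 2 in the proof of Lemma 3.5 provides, for arbitrarily large $M$, a set $K_0$ and a real $\rho$ such that $|\rho|\le C/M$ on $K_0$ and $\|\rho-\rho'\|_\infty\ge c$ for all $\rho'\in\mathcal N_{K_0}$. Add to $K_0$ a set of $\dim\mathcal N_{K_0}$ points that determine the elements of $\mathcal N_{K_0}$, and choose $\rho'\in\mathcal N_{K_0}$ equal to $\rho$ at those points. Applying (17) to $\rho-\rho'$ gives the lower bound $cM$. □

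## 5. Conclusion

For signals observed through an invertible blur, we have found all the filters and exponents for which either bound in (2) is independent of the length. Neither the blur nor the zeros of the filter off the unit circle affect the answer. Our constants are not explicit, and we do not claim that the exponent in Theorem 3.1(ii) is optimal. Singular blurs and images are not covered.

## 6. Appendix

**Proof of Lemma 3.2.** Put $V=\|h\lambda\|_{\ell_1(X)}$. The case $d=0$ is trivial.

*Case H1.* Choose $\rho^0\in\mathcal N$ such that $[\lambda-\rho^0]_L$ vanishes at one point of $X$. By (4), $[\lambda-\rho^0]_L\le CV$ on $X$. As $k=1$, it follows that $|\rho^0|=|\lambda-\rho^0|\le CV$ on $K$.

Elements of $\mathcal N$ are $s$-periodic, so their restriction to $K$ depends only on the residues of $K$ modulo $s$. There are finitely many such restriction maps, and each has a bounded right inverse on its range. So some $\rho^1\in\mathcal N$ agrees with $\rho^0$ on $K$ and satisfies $\|\rho^1\|_\infty\le CV$. Take $\rho=\rho^0-\rho^1$.

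*Case H2.* Extend $X$ to the left by $sk$ points, obtaining $X^+$. On each residue class $t=t_0+si$, an element of $\mathcal N$ is $\varepsilon^i$ times a polynomial in $i$ of degree less than $k$. These polynomials can be chosen independently.

In each class choose $k$ nodes in $X^+$. Take them in $K$ if possible, and otherwise include all the knots of that class. Let $\rho$ interpolate $\lambda$ at the nodes. In either situation $\rho\in\mathcal N_K$.

Put $\mu=\lambda-\rho$. By the discrete Rolle theorem, for each $j<k$ the $j$th difference of $i\mapsto\varepsilon^i\mu_{t_0+si}$ vanishes or changes sign within $X^+$. Its maximum modulus is therefore at most the $\ell_1$ norm of the next difference. Descending from $j=k$ gives

$$|(1-\varepsilon S^s)^{k-j}\mu|\le CL^{j-1}V\quad\text{on }X^+\text{ minus its first }s(k-j)\text{ points},\qquad1\le j\le k.$$

Applying the polynomial $\big((1-\varepsilon S^s)/(1-\zeta S)\big)^j$ yields $|\mu^{\zeta,j}|\le CL^{j-1}V$ on $X$. □

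**Proof of Lemma 3.3.** Write

$$Y=(2a,b],\quad E=E(2a,b),\quad Q^2=[\mu]_a(2a)^2+E(a,2a)+E(b,2b),\quad \mathsf p=\sum_\zeta|\mu_b^{\zeta,1}| .$$

Note that $a(v_{2a}^*)^2+b(v_b^*)^2\le CQ^2$ and $\sum_Y(v_t^*)^2\le E/a$.

Let $\psi(t)=t\,\chi(t/a)(1-\chi(t/b))$. The hypothesis gives

$$0=\sum_{a<t\le2b}(Wv)_t\,h(\psi\mu)_t .\tag{19}$$

On $Y$ we have $h(\psi\mu)=h(t\mu)$, which is given by (5).

*The two end ranges.* First,

$$\sum_Y|\mu_t^{\zeta,1}|\le b\,\mathsf p+\sum_Yt|v_t|\le b(\mathsf p+\sqrt E).$$

Summing the recursion for $\mu^{\zeta,j}$ from $t=2a$, successively for $j\ge2$, we get $[\mu]_b(b)\le C(Q+\mathsf p+\sqrt E)$. By Cauchy–Schwarz, the sums of $v^*$ over $(a,2a]$ and over $(b,2b]$ are at most $Q$. Apply (4) and (6) on these two ranges, with $\psi/a$ and $\psi/b$ respectively. Their total contribution to (19) has modulus at most

$$CQ(Q+\mathsf p+\sqrt E).\tag{20}$$

*The term $(t-d)v$ on $Y$.* Let $u=\sqrt t\,v1_Y$, so that $\langle Wu,u\rangle\ge c\sum_Ytv_t^2$. We compare $\langle Wu,u\rangle$ with $\sum_{t\in Y}\sum_{t'}(t-d)w_{t-t'}v_tv_{t'}$. Since $|t-\sqrt{tt'}|\le|t-t'|$, the pairs with $t'\in Y$ produce a difference of at most $CE/a$.

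For $t'\le2a<t$ we have $|v_tv_{t'}|\le\vartheta^{-(t-t')}(v_{2a}^*)^2$, and similarly at $b$. So the pairs with $t'\notin Y$ contribute at most $CQ^2$.

Finally, for $t\in Y$,

$$(v_t^*)^2\le\sum_{t'\in Y}\vartheta^{2|t-t'|}v_{t'}^2+\vartheta^{2(t-2a)}(v_{2a}^*)^2+\vartheta^{2(b-t)}(v_b^*)^2,$$

which gives $E\le C\sum_Ytv_t^2+CQ^2$. Altogether,

$$\sum_Y(t-d)v_t(Wv)_t\ge cE-CE/a-CQ^2.\tag{21}$$

*The terms $\mu^{\zeta,1}$ on $Y$.* Fix $\zeta$ and put $\sigma=\mu^{\zeta,1}$, so that $v_t=\sigma_t-\zeta\sigma_{t-1}$. Since $w(\bar\zeta)=w(\zeta)$, we can write

$$w(z)=w(\zeta)+(1-\bar\zeta/z)\,\tilde w(z),\qquad|\tilde w_l|\le C\vartheta^{2|l|}.$$

Then $f=\tilde w(S)v$ satisfies $|f|\le Cv^*$. Summation by parts gives

$$\sum_Y(Wv)_t\bar\sigma_t=w(\zeta)\sum_Yv_t\bar\sigma_t+\sum_Yf_tv_t+\bar\zeta f_{2a+1}\bar\sigma_{2a}-\bar\zeta f_{b+1}\bar\sigma_b .$$

Moreover, $2\operatorname{Re}(v_t\bar\sigma_t)=|\sigma_t|^2-|\sigma_{t-1}|^2+v_t^2$. The sequence $\sum k_\zeta\mu^{\zeta,1}$ is real and $w(\zeta)>0$. Taking real parts and summing over $\zeta$, we obtain

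$$\sum_Y(Wv)_t\sum_\zeta k_\zeta\mu_t^{\zeta,1}\ge c\,\mathsf p^2-CE/a-CQ(Q+\mathsf p).\tag{22}$$

Inserting (20)–(22) into (19) gives

$$c(E+\mathsf p^2)\le CE/a+CQ(Q+\mathsf p+\sqrt E).$$

If $a_0$ is large enough, this implies $E\le CQ^2$. □

**Proof of Lemma 3.5.** Let $M$ be a large integer, $m=(d+1)M$ and $\eta=\eta_{M/4}$. Let $\sigma$ be a fixed combination of the sequences $\zeta^t$ with $k_\zeta=k$. By (7) and (11),

$$\|h(\eta\sigma)\|_2\le CM^{1/2-k}.$$

In each case below, $|\rho|\le C/M$ on $K$, and these values are cancelled by translates of such a sequence $\eta\sigma$. This gives the required bound on $\|h\lambda\|_2$.

*Case 1: the multiplicities are unequal.* Let $\omega,\zeta$ be zeros with $k_\omega<k_\zeta=k$. No nonzero element of $\mathcal N$ vanishes at $d$ consecutive points. So we can successively choose $t_i\in[iM,iM+d)$, $1\le i\le d$, such that $K=\{t_i\}$ has $\mathcal N_K=0$. Take $\rho_t=\omega^t/M$ and

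$$\lambda_t=\rho_t-\sum_i\rho_{t_i}\,\eta(t-t_i)\,\zeta^{t-t_i}.\tag{23}$$

Then $\bar\nu_m(\rho)=m^{1/2-k_\omega}/M\ge cm^{1/2-k}$.

*Case 2: the multiplicities are equal and some $\zeta$ is not a root of unity.* By Dirichlet's theorem, $|\zeta^M-1|\le C/M$ for infinitely many $M$. Take $t_i=iM$ for $1\le i\le d$, $K=\{t_i\}$ and $\rho_t=\operatorname{Im}\zeta^t$. Define $\lambda$ by (23).

If $\rho'\in\mathcal N_K$, then $i\mapsto\rho'_{iM}$ satisfies a recurrence of order $d$ and has $d$ consecutive zeros. It therefore vanishes identically, so the coefficients of $\rho'$ satisfy

$$\sum_{\omega:\ \omega^M=\zeta^M}\kappa_{\omega,0}=0.$$

For $\rho$, the same sum has modulus $1/2$, because $\bar\zeta^M\ne\zeta^M$. Hence some coefficient $\kappa_{\omega,0}$ of $\rho-\rho'$ has modulus at least $1/(2d)$. This gives $\bar\nu_m(\rho)\ge cm^{1/2-k}$. When $k=1$, it also gives $\|\rho-\rho'\|_\infty\ge c$.

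*Case 3: the remaining filters.* Now $h=h_1^k$ with $k\ge2$, where $h_1$ divides some $1-z^s$ and has at least three nonzero coefficients. Let $d_1=\deg h_1$. Elements of $\ker h_1$ are $s$-periodic and can be prescribed freely on $[0,d_1)$.

Let $e\in\ker h_1$ take the values $1,0,\dots,0$ there. Then $e_{d_1}\ne0$. Because $h_1$ has a nonzero middle coefficient, there is also $\sigma\in\ker h_1$ with $\sigma_0=0$ and $\sigma_{d_1}=1$. For $M$ divisible by $s$, put

$$K=\{d_1\}\cup\{iM:0\le i\le k-2\}\cup\{iM+j:1\le i\le k,\ 0<j<d_1\}.$$

Every element of $\mathcal N$ has the form $\sum_{l<k}t^le^{(l)}$ with $e^{(l)}\in\ker h_1$. If it vanishes on the third set, then each $e^{(l)}$ vanishes on $(0,d_1)$. So it is $e$ times a polynomial of degree less than $k$. The first two sets impose $k$ zeros on that polynomial. Thus $\mathcal N_K=0$.

Take

$$\rho_t=e_t\prod_{i=0}^{k-2}(t/M-i),\qquad\lambda=\rho-\rho_{d_1}\eta\sigma .$$

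Then $\rho$ vanishes on $K\setminus\{d_1\}$, $|\rho_{d_1}|\le C/M$, and $\lambda|_K=0$. The terms of degree $k-1$ in $\rho$ give $\bar\nu_m(\rho)\ge cM^{1-k}m^{-1/2}\ge cm^{1/2-k}$. □
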